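# ON THE CO-SADDLE ORDER OF AN ISOLATED CRITICAL POINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fang used covering dimension to define the co-saddle order of a critical point of a continuous functional. We compute it at every isolated critical point of a continuous functional satisfying the Palais–Smale condition on a separable Banach space. We characterize the cases in which it is zero or infinite. In all other cases it exceeds by one the cohomological dimension, with local coefficients, of the lower link. The critical groups determine it for $C^2$ functionals on a separable Hilbert space when the Hessian is Fredholm and the Morse index is finite and positive. They do not determine it in general, even for polynomials. We also show that, in the non-degenerate case, cohomotopic families of dimension $n\ge2$ generate exactly those Morse indices $m$ for which $\pi_{m-1}(S^{n-1})\neq0$.

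**1. The lower link of a critical point.** A functional that is only continuous has no Hessian, so its saddle points have to be told apart by topology. Hofer [6] did this for the mountain pass theorem. For higher dimensional min-max procedures, Fang [3] introduced a saddle order $\operatorname{sad}(x)$ and a co-saddle order $\operatorname{sad}^*(x)$. Under compactness and isolation hypotheses, he proved that a cohomotopic family of dimension $n$ yields a point with $\operatorname{sad}^*(x)\ge n$. This is the non-smooth form of a Morse index estimate of Lazer–Solimini [8] and Ghoussoub [4], which has since been carried over to the viscosity method [10].

The saddle order is defined by a connectivity condition. The co-saddle order is harder to read, since it minimizes a covering dimension over maps subject to a pointwise energy constraint. As far as we know, it has been computed only at non-degenerate points, where it is the Morse index [3, Theorem 4.5]. We ask what it measures at an arbitrary isolated critical point, and whether cohomotopic families really reach every order $m\ge n$.

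Cohomology with local coefficients was used by Wall [16] to measure the dimension of a homotopy type, and by Nowak [13] to measure the fundamental dimension of a compactum. We borrow this idea. The work here lies in respecting the energy constraint, and in showing that it costs exactly one dimension more than the cohomology of the link suggests.

In Section 1 we state the formula and prove a deformation lemma. Section 2 contains the proof of the formula. In Section 3 we compare the co-saddle order with the critical groups. In Section 4 we determine the Morse indices generated by cohomotopic families.

In Sections 1–3, $X$ is a separable Banach space, $\varphi:X\to\mathbb R$ is continuous, $|d\varphi|$ is its weak slope, and $x$ is a critical point. We write $I=[0,1]$, $N_r$ for the open ball of radius $r$ about $x$, and
$$G=\{y\,;\ \varphi(y)<\varphi(x)\},\qquad \Lambda_r=N_r\cap G .$$
Maps are continuous, and $\dim$ is the covering dimension.

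DEFINITION 1.1 ([3]). Let $L(N)$ be the set of maps $f:X\to X$ with $\varphi\circ f\le\varphi$, $f(N)\subseteq N$ and $f=\mathrm{id}$ outside $N$. Then $\operatorname{sad}^*(x)$ is the least $k$ such that every neighborhood $N$ of $x$ admits $f\in L(N)$ and a neighborhood $M\subseteq N$ of $x$ with $\dim f(M)\le k$. Also, $\operatorname{sad}(x)$ is the least $k$ such that $M\cap G$ fails to be $(k-1)$-connected for all sufficiently small neighborhoods $M$ of $x$. Either number is $\infty$ if no such $k$ exists.

DEFINITION 1.2. The point $x$ is *strongly isolated* if there is $\rho>0$ such that $\inf\{|d\varphi|(y)\,;\ r\le\|y-x\|\le\rho\}>0$ for every $r\in(0,\rho)$.

The weak slope is lower semicontinuous. Hence a point that is isolated among the critical points of all levels is strongly isolated as soon as the Palais–Smale condition holds on a closed ball around it. In finite dimensions that condition is automatic.

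DEFINITION 1.3. The *lower link* of $x$ is the system $(\Lambda_r)_{r>0}$ with its inclusions.

(a) It is *trivial* if for every $r$ there is $s<r$ such that $\Lambda_s$ is empty or contractible in $\Lambda_r$.

(b) It is *finite-dimensional* if there is $e$ with this property: for every $r$, some inclusion $\Lambda_s\to\Lambda_r$ factors up to homotopy through a CW complex of dimension at most $e$.

(c) $\operatorname{cd}(x)$ is the least $j\ge0$ with this property: for every $r$ and every $i>j$ there is $s<r$ such that $H^i(\Lambda_r;\mathcal A)\to H^i(\Lambda_s;\mathcal A)$ vanishes for all local systems $\mathcal A$ of abelian groups on $\Lambda_r$.

Any basis of open neighborhoods may replace the balls. Condition (b) always holds when $\dim X<\infty$.

THEOREM 1.4. *Let $x$ be a strongly isolated critical point of a continuous functional on a separable Banach space. Then*
$$\operatorname{sad}^*(x)=\begin{cases}0&\text{if the lower link is trivial,}\\ \infty&\text{if it is not finite-dimensional,}\\ 1+\operatorname{cd}(x)&\text{otherwise.}\end{cases}$$

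No conical structure is assumed, and the homotopy type of $\Lambda_r$ is not required to settle down as $r\to0$.

COROLLARY 1.5. *Under the same hypotheses, either $\operatorname{sad}^*(x)=0$ or $\operatorname{sad}(x)\le\operatorname{sad}^*(x)$.*

In the proofs we normalize $x=0$ and $\varphi(0)=0$. Part (a) of the next lemma is a local variant of the second deformation lemma; compare Corvellec [1].

LEMMA 1.6. *If $0$ is strongly isolated, there are $\delta>0$ and maps $R:N_\delta\times I\to X$ and $\Psi:\Lambda_\delta\times[-\delta,0)\times I\to G$ such that:*

*(a) $R(y,0)=y$, $R(0,u)=0$, $\varphi(R(y,u))\le\varphi(y)$ and $R(y,1)\in G\cup\{0\}$; moreover $R(y,u)\ne0$ if $y\neq0$ and $\varphi(y)\le0$;*

*(b) $\Psi(y,a,0)=y$, $\varphi(\Psi(y,a,u))\le\varphi(y)$ and $\varphi(\Psi(y,a,1))\le a$;*

*(c) $\Psi(y,a,u)\to0$ uniformly in $u$ as $(y,a)\to(0,0)$.*

PROOF. We use the following result [2, Theorem 2.8]. Let $\sigma:X\to[0,\infty)$ be continuous, with $|d\varphi|>\sigma$ wherever $|d\varphi|\ne0$. Then there are maps $\eta:X\times[0,\infty)\to X$ and $\tau:X\to[0,\infty)$ such that $\tau>0$ wherever $|d\varphi|\neq0$, and
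$$\|\eta(y,t)-y\|\le t,\qquad\varphi(\eta(y,t))\le\varphi(y)-\sigma(y)t\qquad(0\le t\le\tau(y)).$$

Put $O=N_\rho\setminus\{0\}$. We may take $\sigma(y)=\beta(\|y\|)$, with $\beta$ continuous and positive exactly on $(0,\rho)$. The function $\theta(y)=\min\{\tau(y),\frac12\operatorname{dist}(y,X\setminus O)\}$ is positive on $O$. For $y\in O$ define
$$y_0=y,\qquad y_{j+1}=\eta(y_j,\theta(y_j)),\qquad\Phi(y,j+t)=\eta(y_j,t\theta(y_j))\quad(t\in I).$$
Then $\Phi:O\times[0,\infty)\to O$ is continuous, and for $t\in I$
$$\|\Phi(y,j+t)-y_j\|\le\theta(y_j)\le\tfrac12\|y_j\|,\qquad\varphi(\Phi(y,j+t))\le\varphi(y_j)-t\beta(\|y_j\|)\theta(y_j).\tag{1.1}$$
Let $\ell(y,\cdot)$ be the piecewise affine interpolation of $j\mapsto\varphi(y_j)$. It is strictly decreasing, and $\varphi(\Phi(y,t+1))<\ell(y,t)$. By strict monotonicity,
$$T(y,a)=\inf\{t\ge0\,;\ \ell(y,t)\le a\}$$
is continuous with values in $[0,\infty]$.

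We claim that for each $r>0$ there is $s>0$ such that
$$\|\Phi(y,t)\|<r\quad\text{whenever }0<\|y\|<s,\ \ a\ge-s,\ \ t\le T(y,a)+1.\tag{1.2}$$
Let $r'=\min\{4r/9,\rho/2\}$. Suppose $\|y\|\le r'/4$ and $\|y_j\|\ge r'$. By (1.1), the steps before time $j$ that start in $\{r'/4\le\|\cdot\|\le r'\}$ have total length at least $r'/2$. Hence $\varphi(y_j)\le\varphi(y)-\epsilon$, where $\epsilon=\frac{r'}2\min_{[r'/4,r']}\beta$. Choose $s\le r'/4$ with $s+\sup\varphi(N_s)<\epsilon$. For $t$ as in (1.2), there is an integer $j$ with $j\le t\le j+2$ and either $j=0$ or $j<T(y,a)$. In both cases $\|y_j\|<r'$, so $\|\Phi(y,t)\|<\frac94r'\le r$.

Let $\delta$ be the number $s$ corresponding to $r=\rho/2$. Suppose $0<\|y\|<\delta$, $a\ge-\delta$ and $T(y,a)=\infty$. Then $(y_j)$ stays in $N_{\rho/2}$ and $\sum\beta(\|y_j\|)\theta(y_j)<\infty$. If $\liminf\|y_j\|>0$, the sequence would converge to a point of $O$ at which $\theta=0$, which is impossible. So a subsequence tends to $0$, and therefore $\varphi(y_j)>0$ for all $j$. In particular $T$ is finite on $\Lambda_\delta\times[-\delta,0)$. The map
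$$\Psi(y,a,u)=\Phi\Big(y,\min\Big\{\frac u{1-u},\,T(y,a)+1\Big\}\Big)$$
then satisfies (b), and (c) follows from (1.2).

Define $R$ by the same formula with $a=0$, setting $\Phi(y,\infty)=0$ and $R(0,u)=0$. The relations in (a) are clear, and (1.2) gives continuity at $y=0$. It remains to check continuity at $(y,1)$ when $T(y,0)=\infty$. Given $r$, take $s$ as in (1.2) and $j$ with $\|y_j\|<s$. For $z$ near $y$ we have $\|z_j\|<s$ and $\varphi(z_j)>0$, so $T(z,0)=j+T(z_j,0)$. Applying (1.2) to $z_j$ gives $\|R(z,u)\|<r$ whenever $u/(1-u)\ge j$. ∎

**2. Computation of the co-saddle order.**

2.1. *Preliminary.* We use three classical facts about a metric space $P$ (see [12], and [5, II.5] for the last).

- If $P$ is a countable union of closed sets of dimension at most $k$, then $\dim P\le k$.
- If $\dim P\le k$, every map from $P$ to an open subset of $X$ factors up to homotopy through a nerve of dimension at most $k$.
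- If $\dim P\le k$, the cohomology of every abelian sheaf on $P$ vanishes above degree $k$. Consequently, restriction to a closed subset is onto in degree $k$.

On open subsets of $X$, sheaf cohomology with locally constant coefficients agrees with singular cohomology.

Fix a countable dense set $D\subseteq X$ containing $0$. Let $\Sigma_k$ be the union of the convex hulls of all $(k+1)$-tuples in $D$. Then $\dim\Sigma_k\le k$. For an open set $U$, let $\mathcal P(U)$ be the space of paths $\omega:I\to U$ with $\omega(1)\in\Sigma_k$.

LEMMA 2.1. *The fibres of the Hurewicz fibration $\mathcal P(U)\to U$, $\omega\mapsto\omega(0)$, are $(k-1)$-connected.*

PROOF. We must show that the pair $(U,U\cap\Sigma_k)$ is $k$-connected. Take a map from a closed disc of dimension at most $k$ into $U$ that sends the boundary into $\Sigma_k$. Triangulate the open disc finely, with mesh tending to zero at the boundary. Move the images of the vertices into $D$ by small amounts that also tend to zero at the boundary, and extend affinely. The new map extends continuously with the old boundary values and takes values in $\Sigma_k$. It is linearly homotopic to the old map within $U$. ∎

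LEMMA 2.2. *Assume that the lower link is finite-dimensional and that $\operatorname{cd}(0)\le k-1$. Let $E\to\Lambda_r$ be a Hurewicz fibration with nonempty fibres.*

*(a) If $k\ge2$ and the fibres are $(k-2)$-connected and simple, there is a section over some $\Lambda_s$.*

*(b) If $k=1$, some inclusion $\Lambda_s\to\Lambda_r$ is homotopic to a locally constant map. In particular there is a section over $\Lambda_s$.*

PROOF. (a) We show by induction on $i$ that there is $t_i$ such that every map into $\Lambda_{t_i}$ from a CW complex of dimension at most $i$ lifts to $E$. For $i\le k-1$ take $t_i=r$.

Let $i\ge k-1$, and lift a CW approximation $Y\to\Lambda_{t_i}$ over the $i$-skeleton of $Y$. The obstruction class [17, Chapter VI] belongs to $H^{i+1}(\Lambda_{t_i};\mathcal A)$, where $\mathcal A$ is formed by the groups $\pi_i$ of the fibres. Since $i+1\ge k$, it vanishes on some $\Lambda_{t_{i+1}}$. A map from an $(i+1)$-dimensional complex into $\Lambda_{t_{i+1}}$ factors cellularly through $Y$, up to homotopy in $\Lambda_{t_i}$. Its obstruction class vanishes by naturality, so it lifts.

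Now take $e$ as in Definition 1.3(b). Some inclusion $\Lambda_s\to\Lambda_{t_e}$ is homotopic to a map that lifts, and hence lifts itself.

(b) Form the universal covering of each component of $\Lambda_r$. Let $\mathcal A$ be the local system of free abelian groups on the fibres, and $\mathcal J$ the kernel of the augmentation $\mathcal A\to\mathbb Z$. The coboundary of $1\in H^0(\Lambda_r;\mathbb Z)$ in $H^1(\Lambda_r;\mathcal J)$, the Berstein–Schwarz class, vanishes on some $\Lambda_t$. Thus $\mathcal A$ has a section of augmentation $1$ over $\Lambda_t$.

Let $\Gamma$ be the image in $\pi_1(\Lambda_r,y)$ of $\pi_1(\Lambda_t,y)$. It acts freely on the fibre over $y$ and fixes a finite sum of augmentation $1$. So $\Gamma$ is finite and its order divides $1$. The inclusion of $\Lambda_t$ therefore lifts to the universal coverings.

Pull back the based path fibrations of these coverings to $\Lambda_t$. The fibres are connected loop spaces, hence simple. By (a) with $k=2$ there is a section over some $\Lambda_s$, and this is the required homotopy. ∎

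2.2. *The lower estimate.* From here to the end of the section, $0$ is strongly isolated.

LEMMA 2.3. *Let $\operatorname{sad}^*(0)=k<\infty$. Then the lower link is finite-dimensional. It is trivial if $k=0$, and $\operatorname{cd}(0)\le k-1$ if $k\ge1$.*

PROOF. If some $\Lambda_s$ is empty there is nothing to prove. Fix $r$. By Lemma 1.6 there are $a<0$ and $r'<r$ such that $\Psi(\Lambda_{r'}\times\{a\}\times I)\subseteq\Lambda_r$ and $\varphi>a$ on $N_{r'}$. Choose $f\in L(N_{r'})$ and $s\le r'$ with $\dim f(N_s)\le k$.

The map $f$ preserves $\Lambda_r$. It fixes $\Psi(y,a,1)$, because this point lies outside $N_{r'}$. The homotopies $\Psi(\cdot,a,u)$ and $f\circ\Psi(\cdot,a,u)$ therefore show that
$$f|_{\Lambda_s}\ \text{is homotopic in }\Lambda_r\text{ to the inclusion.}\tag{2.1}$$
Now $f(\Lambda_s)$ lies in $P=f(N_s)\cap G\subseteq\Lambda_r$, and $\dim P\le k$. So the link is finite-dimensional, and restriction from $\Lambda_r$ to $\Lambda_s$ vanishes in degrees above $k$.

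Suppose $\varphi(f(0))<0$. Then $f$ maps a ball $N_t$ with $t\le s$ into $\Lambda_r$. By (2.1), $\Lambda_t$ is contractible in $\Lambda_r$, so restriction to $\Lambda_t$ vanishes in every positive degree. This case always occurs when $k=0$, since the connected set $f(N_s)$ is then a single point, which lies in $G$.

It remains to treat degree $k\ge1$ when $\varphi(f(0))=0$. Choose $b<0$ and then $t<s$ so that $\Psi(\Lambda_t\times\{b\}\times I)\subseteq\Lambda_s$ and $\varphi\circ f>b/2$ on $N_t$. The sets
$$P_0=P\cap\{\varphi\ge b/2\},\qquad P_1=P\cap\{\varphi\le b\}$$
are disjoint and closed in $P$. The homotopy $g_u=f\circ\Psi(\cdot,b,u):\Lambda_t\to P$ begins with $g_0=f$, which maps into $P_0$. It ends with a map into $P_1$, because $\varphi\circ f\le\varphi$.

Let $\xi\in H^k(\Lambda_r;\mathcal A)$. Since $\dim P\le k$, there is $\zeta\in H^k(P;\mathcal A)$ that vanishes on $P_0$ and agrees with $\xi$ on $P_1$. Then $g_1^*(\xi|_P-\zeta)=0$, so $g_0^*(\xi|_P-\zeta)=0$ by homotopy invariance. As $g_0^*\zeta=0$, we obtain $g_0^*(\xi|_P)=0$. By (2.1), $\xi$ vanishes on $\Lambda_t$. The radius $t$ depends on neither $\mathcal A$ nor $\xi$. ∎

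2.3. *The upper estimate.* Call a map $H:N_s\times I\to X$ a *descent* if $H(y,0)=y$ and $\varphi(H(y,u))\le\varphi(y)$. If an open set $N$ contains $H(\{0\}\times I)$, then some $f\in L(N)$ agrees with $H(\cdot,1)$ near $0$. Indeed, $H(N_t\times I)\subseteq N$ for small $t$. Take $f(y)=H(y,\chi(y))$ on $N_t$ and $f(y)=y$ elsewhere, where the cut-off $\chi$ is supported in $N_t$ and equals $1$ near $0$.

LEMMA 2.4. *If the lower link is finite-dimensional and $\operatorname{cd}(0)\le k-1$ with $k\ge1$, then $\operatorname{sad}^*(0)\le k$. If it is trivial, then $\operatorname{sad}^*(0)=0$.*

PROOF. If some $\Lambda_r$ is empty, the descent $R$ satisfies $R(\cdot,1)=0$ near $0$, so $\operatorname{sad}^*(0)=0$. Assume from now on that no $\Lambda_r$ is empty.

For $t\ge1$ put $g(y,t)=\Psi(y,-\delta/t,1)$. By Lemma 1.6 there are $r_i\to0$ such that
$$g(\Lambda_{\delta/i}\times[i,i+1])\subseteq U_i:=\Big\{z\in N_{r_i}\,;\ \varphi(z)<-\frac{\delta}{i+2}\Big\}\qquad(i\ge1).$$
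Set $U_0=U_1$. We start with the first assertion.

CLAIM. *There are $s_i>0$ and maps $\Theta_i:\Lambda_{s_i}\times[i,i+1]\to\mathcal P(U_i)$ lifting $g$, such that $\Theta_i$ and $\Theta_{i+1}$ agree where both are defined.*

By Lemmas 2.1 and 2.2, the map $g(\cdot,i)$ has a lift $\lambda_i$ to $\mathcal P(U_{i-1}\cap U_i)$ over some $\Lambda_s$. Over a set $\Lambda_s$ on which $\lambda_i$ and $\lambda_{i+1}$ are both defined, consider the pairs $(y,\mu)$ in which $\mu:[i,i+1]\to\mathcal P(U_i)$ lifts $g(y,\cdot)$ and joins $\lambda_i(y)$ to $\lambda_{i+1}(y)$. These pairs form a Hurewicz fibration over $\Lambda_s$. Its fibres have the homotopy type of the loop spaces of the fibres of $\mathcal P(U_i)\to U_i$. They are therefore nonempty, and for $k\ge2$ they are $(k-2)$-connected and simple. A second application of Lemma 2.2 proves the claim.

Shrink the $s_i$ so that they decrease strictly to $0$ and
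$$\varphi>-\delta/(i+2)\quad\text{on }N_{s_i}.\tag{2.2}$$
Let $\kappa(y)$ be a continuous decreasing function of $\|y\|$ that equals $i$ when $\|y\|=s_{i+1}$, and put $\kappa(0)=\infty$. Note that $\kappa(y)\ge i$ implies $y\in N_{s_i}$.

We deform $\Lambda_{s_2}\cup\{0\}$ in two stages, keeping $0$ fixed. A point $y\ne0$ first follows the path $\Psi(y,-\delta/\kappa(y),\cdot)$. It then follows the path $\Theta_i(y,\kappa(y))$, where $i\le\kappa(y)\le i+1$. The deformation is continuous at $0$ by Lemma 1.6(c) and because $r_i\to0$. The point never rises above the level $\varphi(y)$: in the second stage it stays in $U_i$, and (2.2) applies. It ends in $\Sigma_k$.

Performing $R$ first and then this deformation, we get a descent on a small ball that fixes $0$ and ends in $\Sigma_k$. Hence $\operatorname{sad}^*(0)\le k$.

Now let the link be trivial. Every map defined on some $\Lambda_r$ is then null-homotopic on a smaller $\Lambda_s$. So we may let $\lambda_i(y)$ be a path in $U_{i-1}\cap U_i$ from $g(y,i)$ to a fixed point $p_i$, depending continuously on $y$. The concatenation
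$$y\mapsto\lambda_i(y)^{-1}\cdot g(y,\cdot)|_{[i,i+1]}\cdot\lambda_{i+1}(y)$$
is a map into the space of paths in $U_i$ from $p_i$ to $p_{i+1}$. On a smaller $\Lambda_s$ it is homotopic to a constant. This homotopy supplies families of paths $\Theta_i(y,t)$ in $U_i$, compatible as in the claim, that run from $g(y,t)$ to a point $\gamma(t)\in U_i$ independent of $y$.

With $\gamma(\infty)=0$, the two-stage deformation now ends with $y\mapsto\gamma(\kappa(y))$. Given an open neighborhood $N$ of $0$, choose $i$ with $\gamma([i,\infty])\subseteq N$. Where $\kappa\ge i$, append the third stage $\gamma(\min\{\kappa(y),i/u\})$, $u\in I$. By (2.2), $\varphi(\gamma(t))\le\varphi(y)$ for $1\le t\le\kappa(y)$. We obtain a descent that moves $0$ within $N$ and ends with the constant map $\gamma(i)$. Hence $\operatorname{sad}^*(0)=0$. ∎

PROOF OF THEOREM 1.4. Combine Lemmas 2.3 and 2.4, noting that $\operatorname{cd}(0)\le e$ for $e$ as in Definition 1.3(b). ∎

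PROOF OF COROLLARY 1.5. Suppose $1\le k=\operatorname{sad}^*(0)<\operatorname{sad}(0)$. There are arbitrarily small neighborhoods $M$ for which $M\cap G$ is $(k-1)$-connected. Restrict the based path fibration of $M\cap G$ to some $\Lambda_r\subseteq M$. By Lemmas 2.3 and 2.2 it has a section over some $\Lambda_s$, so $\Lambda_s$ is contractible in $M\cap G$. Thus the link is trivial, which contradicts $k\ge1$. ∎

**3. Comparison with the critical groups.** Put $W_r=N_r\cap\{\varphi\le\varphi(x)\}$. By excision, the critical groups $C^q(x;A)=H^q(W_r,W_r\setminus\{x\};A)$ do not depend on $r$. Let $h(x)$ be the supremum of those $q$ for which $C^q(x;A)\ne0$ for some abelian group $A$, with $h(x)=0$ if there are none.

THEOREM 3.1. *Let $x$ be strongly isolated. Then $\operatorname{sad}^*(x)\ge h(x)$. Equality holds if the lower link is finite-dimensional and one of the following is true:*

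*(i) for every $r$ there is $s<r$ such that all loops in $\Lambda_s$ are contractible in $\Lambda_r$;*

*(ii) in some topological chart $(t,w)\in\mathbb R\times X'$ centered at $x$, with $X'$ a Banach space, $\varphi=\varphi(x)+\psi(w)-t^2$.*

COROLLARY 3.2. *Let $x$ be an isolated critical point of a $C^2$ functional on a separable Hilbert space. If the Hessian at $x$ is Fredholm and the Morse index is finite and positive, then $\operatorname{sad}^*(x)=h(x)$.*

Positivity of the index cannot be dropped.

PROPOSITION 3.3. *For every $k\ge3$ there is a homogeneous polynomial $p$ on some $\mathbb R^d$ with an isolated critical point at $0$, whose critical groups are those of a non-degenerate point of index one, and for which $\operatorname{sad}^*(0)=k$. For $p(w)-t^2$, the co-saddle order of the origin is $2$.*

Adding a negative square can thus lower the co-saddle order by an arbitrary amount.

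PROOF OF THEOREM 3.1. If $s$ is small in terms of $r$, then $R(\cdot,1)$ defines maps of pairs
$$(N_s,\Lambda_s)\to(W_r,W_r\setminus\{0\}),\qquad(W_s,W_s\setminus\{0\})\to(N_r,\Lambda_r).$$
By Lemma 1.6(a), their composites in either order are homotopic to inclusions, through $R(R(\cdot,u),u)$. Also $H^q(N_r,\Lambda_r;A)=\tilde H^{q-1}(\Lambda_r;A)$. Hence $C^q(0;A)=0$ if and only if for every $r$ some restriction
$$\tilde H^{q-1}(\Lambda_r;A)\to\tilde H^{q-1}(\Lambda_s;A)\tag{3.1}$$
vanishes. In that case $s$ can be chosen independently of $A$. The inequality now follows from Lemma 2.3. Write $h=h(0)$, which is finite when the link is finite-dimensional.

Assume (i). Every local system on $\Lambda_r$ is constant on each component of $\Lambda_s$, so on $\Lambda_s$ it is a direct summand of a constant system. By (3.1), $\operatorname{cd}(0)\le\max\{h-1,0\}$. This settles the case $h\ge1$. If $h=0$, then (3.1) with $q=1$ shows that, for each $r$, some $\Lambda_s$ meets at most one component of $\Lambda_r$. Together with Lemma 2.2(b), this makes the link trivial.

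Assume (ii). We use the neighborhoods $V=\{|t|<\epsilon,\ \|w\|<\epsilon'\}$ on which $\psi<\epsilon^2/4$. The set $V\cap G$ is the union of the open sets
$$V_\pm=\{(t,w)\in V\cap G\,;\ \pm t>0\text{ or }\psi(w)<0\}.$$
Each is contractible: move $t$ linearly to $\pm\epsilon/2$, and then $w$ to $0$. For $i\ge2$, the Mayer–Vietoris sequence gives
$$H^i(V\cap G;\mathcal A)\cong H^{i-1}(V_+\cap V_-;\mathcal A),$$
naturally in $V$. Since $\mathcal A$ is constant on $V_+$, a restriction map in degree $i\ge2$ vanishes for all local systems as soon as it does for all constant ones. If $h\ge2$, this gives $\operatorname{cd}(0)\le h-1$, as required.

If $h\le1$, then $C^2(0;\mathbb Z)=0$. By (3.1) and Mayer–Vietoris, there is a smaller neighborhood $V'$ for which $V'_+\cap V'_-$ meets at most one component of $V_+\cap V_-$. Every loop in $V'\cap G$ is then homotopic in $V\cap G$ to a product of loops lying in $V_+$ or in $V_-$. So (i) holds. ∎

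PROOF OF COROLLARY 3.2. The gradient is a Fredholm map near $x$, hence locally proper, so $x$ is strongly isolated. By the splitting lemma [9, Chapter 8], there is a topological chart in which
$$\varphi=\varphi(x)+\|z_+\|^2-\|z_-\|^2+\psi_0(z_0),$$
where $z_-$ and $z_0$ range over the negative space and the kernel of the Hessian. Contracting $z_+$ to $0$ shows that the link is finite-dimensional. Condition (ii) holds because the negative space is nonzero. ∎

PROOF OF PROPOSITION 3.3. Take a smooth homology $k$-sphere with fundamental group $\pi\ne1$. For $k=3$ the Poincaré sphere will do. For $k\geq4$ take the boundary of $Q\times D^{k-2}$, where $Q$ is the Poincaré sphere minus an open ball.

Remove an open ball from this homology sphere to get an acyclic manifold $L$. By Poincaré–Lefschetz duality, $H^i(L;\mathcal A)=0$ for $i\ge k$, while
$$H^{k-1}(L;\mathbb Z[\pi])\cong H_1(L,\partial L;\mathbb Z[\pi]).$$
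The last group maps onto the kernel of $H_0(\partial L;\mathbb Z[\pi])\to H_0(L;\mathbb Z[\pi])$. This kernel is the augmentation ideal of $\mathbb Z[\pi]$, which is nonzero.

Embed $L$ in an open hemisphere of $S^{d-1}$, with a closed smooth regular neighborhood $V$ in that hemisphere. Choose an even smooth function on the sphere that has $0$ as a regular value and is nonpositive exactly on $V\cup(-V)$. Approximate it in $C^1$ by an even polynomial, and make this homogeneous of degree at least four by means of powers of $|w|^2$. Call the result $p$.

For a close approximation, $0$ is a regular value of $p|_{S^{d-1}}$, and the negative set has the homotopy type of $L\sqcup L$. By Euler's identity the origin is the only critical point of $p$. All inclusions $\Lambda_s\to\Lambda_r$ are homotopy equivalences, so $\operatorname{cd}(0)=k-1$ and $\operatorname{sad}^*(0)=k$. The maps of pairs used above give $C^q(0;A)\cong\tilde H^{q-1}(L\sqcup L;A)$, which is $A$ for $q=1$ and zero otherwise. Subtracting $t^2$ shifts the critical groups by one degree, and Theorem 3.1(ii) gives the last assertion. ∎

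**4. Morse indices generated by cohomotopic families.** Let $n\ge2$, let $B$ be a compact subset of a Banach space, and let $\sigma:B\to S^{n-1}$ be a map. The associated *cohomotopic family of dimension $n$* is the family $\mathcal F$ of compact sets $A\supseteq B$ over which $\sigma$ does not extend. Put $c=\inf_{A\in\mathcal F}\max_A\varphi$ and $G_c=\{\varphi<c\}$, and let $K_c$ be the critical set at level $c$. The *standard family* of [3, Section 3.5] lives in $Y\oplus Z$ with $\dim Y=n$. For it, $B$ is the unit sphere $S_Y$ of $Y$ and $\sigma$ is the identity.

In the non-degenerate case, the estimates of [3], [4] and [8] give a point of Morse index $m\ge n$. The exact range is as follows.

THEOREM 4.1. *Let $n\ge2$.*

*(1) Let $\varphi$ be a $C^2$ functional on a Hilbert space, and $\mathcal F$ a cohomotopic family of dimension $n$ with $\sup\varphi(B)<c<\infty$. If $(PS)_c$ holds and all points of $K_c$ are non-degenerate, then one of them has finite Morse index $m\ge n$ with $\pi_{m-1}(S^{n-1})\ne0$.*

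*(2) Conversely, let $m\ge n$ and $\pi_{m-1}(S^{n-1})\neq0$. There is a smooth Morse function $\varphi$ on $Y\oplus Z=\mathbb R^n\oplus\mathbb R^m$, equal to $|z|^2-|y|^2$ outside a compact set and with $\sup\varphi(S_Y)<\inf\varphi(Z)$, such that the level of the standard family carries exactly one critical point. That point has index $m$.*

For $n=2$ the only index generated is $2$. For $n\ge3$ infinitely many indices occur [14], and for $n=3,4$ every $m\ge n$ does [7]. On the other hand, the stable stems in degrees $4$, $5$ and $12$ vanish [15]. So for $n\ge15$, under the hypotheses of (1), the set $K_c$ cannot consist only of points of indices $n+4$, $n+5$ and $n+12$.

Part (1) rests on a statement about continuous functionals. Say that $x\in K_c$ *has link $L_x$*, a finite complex, if $x$ has arbitrarily small open neighborhoods $M$ with $M\cap G_c$ homotopy equivalent to $L_x$.

LEMMA 4.2. *Let $\varphi$ be continuous on a Banach space, and $\mathcal F$ a cohomotopic family of dimension $n\ge2$ with $\sup\varphi(B)<c<\infty$. Assume that $(PS)_c$ holds, that $K_c$ is finite, and that each $x\in K_c$ has a link $L_x$. Then some nonempty $L_x$ admits a map into $S^{n-1}$ that is not null-homotopic.*

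PROOF. Suppose not. Choose disjoint neighborhoods $M_x$ as above that miss $B$, and closed balls $D_x\subseteq M_x$ centered at $x$. By [3, Remark 3.14], some $A\in\mathcal F$ is contained in $G_c\cup\bigcup_x\operatorname{int}D_x$. Put
$$A_0=A\setminus\bigcup_x\operatorname{int}D_x,\qquad C_x=A\cap\partial D_x .$$
Since $C_x$ and $L_x$ are compact, there is a compact set $C_x'$ with $C_x\subseteq C_x'\subseteq M_x\cap G_c$ such that the inclusion $C_x\to C_x'$ factors through $L_x$ up to homotopy.

The compact set $A_0\cup\bigcup_xC_x'$ contains $B$ and lies in $G_c$. It is therefore not in $\mathcal F$, and $\sigma$ extends over it. The extension is null-homotopic on each nonempty $C_x$. By Borsuk's homotopy extension theorem, its restriction to $A_0$ extends over each $A\cap D_x$. Thus $\sigma$ extends over $A$, a contradiction. ∎

By obstruction theory, every map from an acyclic complex into $S^{n-1}$ is null-homotopic. So in the setting of Lemma 4.2, the point of Proposition 3.3 is never the whole of $K_c$, however large its co-saddle order.

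PROOF OF THEOREM 4.1. (1) The set $K_c$ is compact and discrete, hence finite. By the Morse lemma, a point of finite index $m$ has link $S^{m-1}$, and a point of infinite index has a one-point link. Apply Lemma 4.2.

(2) Let $\alpha:S^{m-1}\to S^{n-1}$ be essential. Put $a(z)=|z|\,\alpha(z/|z|)$ and $a(0)=0$. Let $\chi:Z\to I$ equal $1$ for $|z|\le1$ and $0$ for $|z|\ge2$. Define
$$J(y,z)=y+\chi(z)a(z),\qquad F=J^{-1}(0).$$
Since $J/|J|$ retracts the complement of $F$ onto $S_Y$, every member of the standard family meets $F$. Next let
$$A=S_Y\cup\big\{\big((1-\chi(z))a(z),z\big)\,;\ |z|\le2\big\}\cup\big\{\big((2-t)\alpha(v),2(1-t)v\big)\,;\ v\in S^{m-1},\ t\in I\big\}.$$
The last two pieces form a singular $m$-disc with boundary map $\alpha$. Hence $A$ does not retract onto $S_Y$, so it belongs to the family. On the second piece $J=a(z)$, and on the third $J$ is a positive multiple of $\alpha(v)$. Therefore $A\cap F=\{0\}$.

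Let $N_r$ now denote the Euclidean ball about the origin. In $N_{1/2}$ we have $y=0$ on $A$ and $|y|=|z|$ on $F$. Outside $N_3$, the set $A$ is absent and $F$ coincides with $Z$. Consider the four functions
$$2|y|^2-|z|^2\ \text{ on }N_{1/2},\qquad-1\ \text{ on }N_4\setminus F,\qquad1\ \text{ on }N_4\setminus A,\qquad|z|^2-|y|^2\ \text{ outside }\overline{N_3}.$$
Their domains form an open cover. On its domain, each function is negative on $A\setminus\{0\}$ and positive on $F\setminus\{0\}$. A smooth partition of unity combines them into a function $\varphi$ with the same signs on these two sets. It equals $2|y|^2-|z|^2$ near $0$ and $|z|^2-|y|^2$ outside $N_4$.

Subtract a large nonnegative bump function that is positive on $S_Y$ and compactly supported away from $Z\cup F$. This gives $\sup\varphi(S_Y)<\inf\varphi(Z)$ and preserves the signs.

The critical points other than $0$ form a compact set that misses $0$. A small perturbation, compactly supported away from $0$, makes them non-degenerate with nonzero critical values [11, §2], and keeps all the strict inequalities. Since $\inf\varphi(F)=0=\max\varphi(A)$, the min-max level is $0$. The origin is the only critical point at this level, and its index is $m$. ∎
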